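# The Cost of the Latent State in Mixture Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Thompson sampling pays for not knowing which component of a mixture prior generated its linear bandit. The bound of Hong et al. (2022) for this algorithm, MixTS, suggests an additive price of $\sqrt{Ln}$ for $L$ components and $n$ rounds. Later analyses pay a multiplicative price of $\sqrt L$. On the unit ball, neither is the true price. When the components are Gaussians of rank $r$, the worst-case Bayes regret of MixTS is $\min\{n,\ r\sqrt n+r^{2/3}\sqrt{Ln}\}$, up to one logarithmic factor. On the hard prior, another agent can do better by a polynomial factor. When the action sets may react to the history, the optimal rate rises to $r\sqrt{Ln}$, and MixTS attains it.

## 1 INTRODUCTION

*Thompson sampling (TS)* explores by acting optimally in a model drawn from the posterior (Russo and Van Roy, 2014). When tasks come from $L$ classes, the natural prior is a *mixture*, with one component for each value of an unobserved *latent state*. Hong et al. (2022) call the resulting algorithm MixTS. For Gaussian mixtures in $d$ dimensions, they state a Bayes regret bound of order $d\sqrt n+\sqrt{Ln}$, up to logarithms and a factor that depends on the prior width. They read the first term as the regret when the latent state is known, and the second as the cost of finding it. They leave lower bounds open.

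This reading can be tested on components that are much simpler than the ambient space. Suppose that each class of tasks varies in only $r$ directions. An agent that is told the latent state has regret $\tilde O(r\sqrt n)$, however large $d$ is. One would therefore hope to improve the bound to $r\sqrt n+\sqrt{Ln}$. Existing analyses that use the complexity of the components pay for learning each of them separately (Ziomek et al., 2025; Sandberg and Haghir Chehreghani, 2025). In our setting, this gives $r\sqrt{Ln}$.

Our contributions are as follows. First, we construct a prior on which MixTS, acting on the unit ball, has regret $\Omega(r^{2/3}\sqrt{Ln})$. So the hoped-for improvement is false. Second, we prove the matching bound $\tilde O(r\sqrt n+r^{2/3}\sqrt{Ln})$ for arbitrary bounded means, covariances of rank $r$, and weights. It does not depend on $d$. Third, we show that on the hard prior MixTS can lose a factor $\tilde\Omega(r^{1/3})$ to a simple agent. Finally, for action sets that depend on the history, we prove that every agent pays $\Omega(r\sqrt{Ln})$.

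The main result is the exponent $2/3$. It arises because a component whose posterior mean has only fitted noise still expects its rewards to rise. The rewards do not rise, and the component is rejected long before its parameters are learned. The lower bound computes how long this takes. The upper bound shows that no arrangement of the components delays it further.

## 2 SETTING

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the unit ball of $\mathbb R^d$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We let $\ell=\log(eLn)$, and a tilde hides powers of $\ell$.

In round $t\in[n]$, the agent picks $A_t$ from a compact set $\mathcal A_t\subseteq\mathbb B$. It observes $Y_t=A_t^\top\theta_*+\eta_t$, where the $\eta_t$ are independent standard normals. The latent state is drawn as $S_*\sim P_0$, and then $\theta_*\sim\mathcal N(\theta_{0,S_*},\Sigma_{0,S_*})$.

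For $r\ge1$, let $\mathcal P(L,r)$ be the class of such priors with at most $L$ components, each satisfying
$$\|\theta_{0,s}\|\le1,\qquad \operatorname{tr}\Sigma_{0,s}\le1,\qquad \operatorname{rank}\Sigma_{0,s}\le r.$$
The first two conditions keep the mean rewards on the scale of the noise. The ranges of different covariances may overlap in any way. The agent knows the prior, and its *Bayes regret* is
$$\mathcal{BR}(n)=\mathbb E\sum_{t=1}^n\Big(\max_{a\in\mathcal A_t}a^\top\theta_*-A_t^\top\theta_*\Big).$$
It is always at most $3n$. Unless we say otherwise, $\mathcal A_t=\mathbb B$.

## 3 ALGORITHM

We analyze MixTS without changes. Before round $t$, the posterior is a mixture with weights $P_t(s)$ and components $\mathcal N(m_{t,s},\Sigma_{t,s})$. In round $1$ it equals the prior. MixTS draws
$$S_t\sim P_t,\qquad \theta_t\sim\mathcal N(m_{t,S_t},\Sigma_{t,S_t}),$$
and plays a maximizer of $a^\top\theta_t$. On the ball, $A_t=\theta_t/\|\theta_t\|$. We use the convention $0/0=0$.

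Under latent state $s$, the predictive law of $Y_t$ is $\mathcal N(A_t^\top m_{t,s},1+v_{t,s})$, where $v_{t,s}=A_t^\top\Sigma_{t,s}A_t\in[0,1]$. The weight of $s$ is multiplied by the corresponding density and renormalized. With the gain $K_{t,s}=\Sigma_{t,s}A_t/(1+v_{t,s})$, every component is updated as
$$m_{t+1,s}=m_{t,s}+K_{t,s}(Y_t-A_t^\top m_{t,s}),\qquad \Sigma_{t+1,s}=\Sigma_{t,s}-(1+v_{t,s})K_{t,s}K_{t,s}^\top. \tag{1}$$
These formulas also hold for singular covariances.

The history $H_t$ consists of $(S_u,A_u,Y_u)$ for $u<t$. Recording the $S_u$ does not affect the posterior. Given $H_t$, the pairs $(S_t,\theta_t)$ and $(S_*,\theta_*)$ are independent and identically distributed. In subscripts we abbreviate $S_*$ by $*$.

## 4 BAYES REGRET ANALYSIS

Section 4.1 explains the exponent informally and outlines the proofs. Section 4.2 states the bounds, and Section 4.3 discusses them. Full proofs are in the appendices.

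### 4.1 General Analysis Outline

All our lower bounds use one family of priors. Let $\Pi_1,\dots,\Pi_L$ project onto mutually orthogonal subspaces of dimension $r$, which we call *blocks*. The *block prior of width* $\lambda\in(0,1/r]$ is
$$P_0(s)=1/L,\qquad\theta_{0,s}=0,\qquad\Sigma_{0,s}=\lambda\Pi_s. \tag{2}$$
Until the true block is found, each round costs about $\sqrt{r\lambda}$. Suppose that testing one block takes $\tau/\lambda$ plays. For $\lambda\approx\tau L/n$, the search fills the whole horizon and the regret is about $\sqrt{\tau rLn}$.

Repeating one action tests a block with $\tau\approx1$, while learning the block needs $\tau\approx r$. MixTS lies in between. After $\tau/\lambda$ plays of a wrong block, its posterior mean satisfies $\|m\|^2\approx\tau\lambda$. The next action in that block has predicted reward about $\|m\|^2/\sqrt{r\lambda}$ and true reward $0$. The squared prediction errors add up to about $\tau^3/r$. So the block is rejected at $\tau\approx r^{1/3}$, which gives regret $r^{2/3}\sqrt{Ln}$.

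For a general prior, let $X_{t,s}=m_{t,s}-m_{t,*}$ be the disagreement between component $s$ and the true component. The regret in round $t$ is controlled by $\|X_{t,S_t}\|^2$ and $\operatorname{tr}\Sigma_{t,S_t}$, both divided by the typical norm of the parameters. We bound these in three steps.

**Step 1.** A component that is still sampled has predicted the rewards almost as the true component did. On the ball, a large disagreement causes a large prediction error. So the disagreements contribute $\tilde O(\sqrt{Ln})$.

**Step 2.** Call a round *shared* if $\Sigma_{t,S_t}$ overlaps substantially with $\Sigma_{t,*}$. Then the action is informative about the true component, which has only $r$ directions to learn. These rounds contribute $\tilde O(r\sqrt n)$.

**Step 3.** In the remaining rounds, the two posterior means respond differently to the same noise. We show that they must move apart, and that observations from other rounds cannot bring them back together. Step 1 limits how far apart they can be. This yields the term $r^{2/3}\sqrt{Ln}$.

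### 4.2 Linear Bandits on the Unit Ball

**Theorem 1.** *For all $n,L,r\ge1$ and $d\ge Lr$, there is a prior in $\mathcal P(L,r)$ on which MixTS has*
$$\mathcal{BR}(n)\ge c\min\big\{n,\ r\sqrt n+r^{2/3}\sqrt{Ln}\big\}.$$

**Theorem 2.** *For every $d$ and every prior in $\mathcal P(L,r)$, MixTS has*
$$\mathcal{BR}(n)\le C\ell\,\big(r\sqrt n+r^{2/3}\sqrt{L_0n}\big),\qquad\text{where } L_0=\Big(\sum_s\sqrt{P_0(s)}\Big)^2\le L.$$

Theorem 2 is proved in Appendix A and Theorem 1 in Appendix B.

### 4.3 Discussion

Together with $\mathcal{BR}(n)\le3n$, the theorems determine the worst-case regret of MixTS within a factor $C\ell$, for all $n$, $L$, and $r$. Up to that factor, the first $r^{2/3}$ components cost nothing in the worst case. Beyond that point, finding the latent state dominates. It costs $r^{2/3}$ times more than the term $\sqrt{Ln}$ suggests, and $r^{1/3}$ times less than learning every component.

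Theorem 1 is consistent with the bound stated by Hong et al. (2022), whose first term contains the ambient dimension. It shows that this dimension cannot be replaced by that of the components. Those authors also ask for a bound that depends on the latent state prior. On the ball, Theorem 2 provides one through $L_0$.

The next result separates the difficulty of the problem from the behavior of the algorithm.

**Proposition 1.** *Let $L\ge96$ and $d\ge Lr$.*

*(a) On some block prior, every agent has $\mathcal{BR}(n)\ge c\min\{n,\sqrt{rLn}\}$.*

*(b) Let $n\ge Lr^{4/3}$. On some block prior, MixTS has $\mathcal{BR}(n)\ge c\,r^{2/3}\sqrt{Ln}$, while another agent has $\mathcal{BR}(n)\le C\ell^2(r\sqrt n+r^{1/3}\sqrt{Ln})$.*

By (a), no agent attains $\tilde O(r\sqrt n+\sqrt{Ln})$. By (b), when $L\ge r^{4/3}$, MixTS with the correct prior can exceed the Bayes-optimal regret by a factor $c\,r^{1/3}/\ell^2$.

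## 5 CHANGING ACTION SETS

Hong et al. (2022) allow the action set to change between rounds. Suppose that $\mathcal A_t$ may be any function of the past actions and rewards, as in Abbasi-Yadkori et al. (2011). Then the environment can remove the one direction in which each component predicts a nonzero reward. This disables the test described in Section 4.1, and the price of the latent state becomes fully multiplicative.

**Theorem 3.** *(a) For every prior in $\mathcal P(L,r)$ and all history-dependent action sets, MixTS has $\mathcal{BR}(n)\le Cr\sqrt{\ell Ln}$.*

*(b) For all $n,L\ge1$, $r\ge2$, and $d\ge Lr$, there are a block prior and history-dependent action sets on which every agent has*
$$\mathcal{BR}(n)\ge\tfrac1{28}\min\{n,\ r\sqrt{Ln}\}.$$

Part (a) is a routine argument, included to show that part (b) is tight. In part (b), each action set is the unit ball of a subspace, and at most one direction is removed from each block. Hence no analysis that is valid for history-dependent action sets can prove Theorem 2.

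## 6 RELATED WORK

**Mixture priors.** Hong et al. (2020) studied TS with a latent state and obtained a $\sqrt{Ln}$ term for known models. Hong et al. (2022) added learning within the components. The closest later work is Sandberg and Haghir Chehreghani (2025), who analyze the same algorithm with Gaussian process components on a finite action set. Their bound contains a sum of information gains over the components. They also identify gaps in the linear bandit proof of Hong et al. (2022), and we do not rely on that proof. Ziomek et al. (2025) obtain a multiplicative $\sqrt L$ for an optimistic elimination algorithm. We know of no earlier lower bound that shows how the number of components interacts with their rank in MixTS.

**Linear bandits.** Rusmevichientong and Tsitsiklis (2010) proved the $r\sqrt n$ lower bound for a single Gaussian prior, and used the fact that regret on the ball is quadratic in the estimation error. Zhu et al. (2026) give sharp prior-dependent bounds for a single Gaussian. Abeille et al. (2025) use the curvature of the action set to analyze randomized exploration. Chawla et al. (2020) study a frequentist problem in which the parameter lies in one of several known subspaces. Russo and Van Roy (2018) give structured examples in which TS neglects informative actions. In our example, each action of MixTS is as informative as any other in its block when taken alone. The loss comes from not repeating it.

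**Proof techniques.** Our lower bounds compare with an environment of pure noise, following Auer et al. (2002). Lemma 2 uses the standard square-root likelihood argument (see Zhang, 2006). Lemma 3 applies the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011) to the classical exponential martingale with an imaginary parameter. This bounds the norm of a martingale from below instead of from above.

## 7 CONCLUSIONS

With components of rank $r$, the latent state costs MixTS $\tilde\Theta(r^{2/3}\sqrt{Ln})$ on the unit ball. With history-dependent action sets, the optimal regret is $\tilde\Theta(r\sqrt{Ln})$.

Theorem 2 uses the geometry of the ball. For the worst fixed action set, our results only place the exponent of $r$ between $2/3$ and $1$. Our lower bounds use $d\ge Lr$ and, as usual for worst-case bounds, a prior that depends on the horizon.

## A Upper Bound Proofs

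Let $\mathcal G_t=\sigma(H_t,S_t,S_*)$. Given $\mathcal G_t$, the vectors $\theta_t$ and $\theta_*$ are independent Gaussians. Given $\mathcal G_t$ and $A_t$, the variable
$$\xi_t=(Y_t-A_t^\top m_{t,*})/\sqrt{1+v_{t,*}}$$
is standard normal. Let $e_{t,s}=A_t^\top X_{t,s}$, and let $N_s$ be the number of rounds $t\le n$ with $S_t=s$. Since $\mathbb EN_s=nP_0(s)$,
$$\mathbb E\sum_s\sqrt{N_s}\le\sqrt{L_0n}. \tag{3}$$

We use two standard facts. The first is the elliptical potential bound. For every $s$,
$$\sum_{t=1}^nv_{t,s}\le2\sum_{t=1}^n\log(1+v_{t,s})=2\log\det\Big(I+\Sigma_{0,s}\sum_{t=1}^nA_tA_t^\top\Big)\le2r\log(1+n). \tag{4}$$
The second concerns $Z\sim\mathcal N(m,\Sigma)$. We have $\operatorname{Var}\|Z\|^2=2\operatorname{tr}\Sigma^2+4m^\top\Sigma m$, so $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. By Hölder's inequality,
$$\mathbb E\|Z\|\ge\big(\mathbb E\|Z\|^2/3\big)^{1/2}. \tag{5}$$

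### A.1 Useful Lemmas

**Lemma 1.** *Let $Z\sim\mathcal N(m,\Sigma)$ and $Z'\sim\mathcal N(m',\Sigma')$ be independent. Let $A=Z/\|Z\|$ and $R^2=\max\{\mathbb E\|Z\|^2,\mathbb E\|Z'\|^2\}$. For every vector $w$ and matrix $\Gamma$,*

*(a) $\mathbb E|w^\top A|\ge|w^\top m|/(3R)$ and $\mathbb E\|\Gamma A\|^2\ge\|\Gamma\Sigma^{1/2}\|_F^2/(9R^2)$;*

*(b) $\mathbb E\big[\|Z'\|-A^\top Z'\big]\le10\big(\|m-m'\|^2+\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'\big)/R$.*

*Proof.* (a) Let $\zeta=w^\top Z$. By (5) and two applications of the Cauchy–Schwarz inequality,
$$\tfrac13\mathbb E\zeta^2\le(\mathbb E|\zeta|)^2\le\mathbb E|w^\top A|\cdot\mathbb E\big[|\zeta|\,\|Z\|\big]\le\mathbb E|w^\top A|\cdot R\sqrt{\mathbb E\zeta^2}.$$
Thus $\mathbb E|w^\top A|\ge\sqrt{(w^\top m)^2+w^\top\Sigma w}/(3R)$, which gives the first claim. For the second, square this bound, apply Jensen's inequality, and sum over the rows of $\Gamma$.

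(b) Let $A'=Z'/\|Z'\|$, $\Delta=\|Z-Z'\|$, and $\mu=\max\{\|Z\|,\|Z'\|\}$. Since $(A'-A)^\top Z\le0$ and $\|A'-A\|\le2\Delta/\mu$,
$$\|Z'\|-A^\top Z'\le(A'-A)^\top(Z'-Z)\le2\Delta^2/\mu.$$
The last expression is symmetric, so we may assume that $R^2=\mathbb E\|Z\|^2$. Then $R\le\mu+\|Z-m\|+\sqrt{\operatorname{tr}\Sigma}$. Using $\Delta\le2\mu$,
$$R\Delta^2/\mu\le\Delta^2+2\Delta\big(\|Z-m\|+\sqrt{\operatorname{tr}\Sigma}\big).$$
We have $\mathbb E\Delta^2=\|m-m'\|^2+\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'$. By Cauchy–Schwarz, the right side has mean at most $5\,\mathbb E\Delta^2$. ∎

**Lemma 2.** *Run MixTS with any history-dependent action sets. With probability at least $1-n^{-2}$, for all $t\le n$,*
$$\sum_{u\le t}\Big(e_{u,S_t}^2+(v_{u,S_t}-v_{u,*})^2\Big)\le C\ell. \tag{6}$$
*Moreover, $\mathbb E\sum_{t\le n}|e_{t,S_t}|\le C\sqrt{\ell L_0n}$.*

*Proof.* Let $p_{u,s}$ be the predictive density of $Y_u$ under $s$, and define $\beta_{u,s}=-\log\int\sqrt{p_{u,s}\,p_{u,*}}$. The two predictive variances $a,a'$ lie in $[1,2]$, so
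$$\beta_{u,s}=\frac{e_{u,s}^2}{4(a+a')}-\frac14\log\Big(1-\frac{(a-a')^2}{(a+a')^2}\Big)\ge\frac{e_{u,s}^2+(v_{u,s}-v_{u,*})^2}{64}.$$
Let $\Lambda_{t,s}=\prod_{u<t}p_{u,s}(Y_u)/p_{u,*}(Y_u)$. Given $S_*$, the process $\Lambda_{t,s}^{1/2}\exp(\sum_{u<t}\beta_{u,s})$ is a nonnegative martingale with mean $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$, for all $s$ and $t$,
$$\sum_{u<t}\beta_{u,s}\le\log(L/\delta)-\tfrac12\log\Lambda_{t,s}.$$
Bayes' rule gives $\Lambda_{t,s}\ge P_t(s)P_0(S_*)$. Each of the events $P_t(S_t)<\delta/L$ and $P_0(S_*)<\delta/L$ has probability at most $\delta$. Outside these events, $\sum_{u<t}\beta_{u,S_t}\le2\log(L/\delta)$.

The remaining term $u=t$ in (6) is at most $2\|m_{t,S_t}\|^2+2\|m_{t,*}\|^2+1$. If $g$ is a centered Gaussian whose covariance has eigenvalues $\lambda_i$ with sum at most $1$, then $\mathbb Ee^{\|g\|^2/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le\sqrt2$. By Jensen's inequality,
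$$\mathbb Ee^{\|m_{t,*}\|^2/8}\le\mathbb Ee^{\|\theta_*\|^2/8}\le e^{1/4}\sqrt2\le2.$$
So $\|m_{t,*}\|^2\le8\log(2/\delta)$ with probability at least $1-\delta$. The vector $m_{t,S_t}$ has the same law. A union bound with $\delta=1/(5n^3)$ proves (6).

For the second claim, apply (6) at the last round in which $s$ is sampled. This gives $\sum_{t:S_t=s}|e_{t,s}|\le\sqrt{C\ell N_s}$, and we conclude by (3). The failure event contributes at most $\sqrt8$ by Cauchy–Schwarz, because $\mathbb Ee_{t,S_t}^2\le4\mathbb E\|\theta_*\|^2\le8$. ∎

The last lemma says that a martingale with bounded variance in each direction, but large total variance, must be far from the origin. The directions of its increments may be chosen adaptively.

**Lemma 3.** *Let $M_{t+1}=M_t+b_t\xi_t$, where $M_1\in\mathbb R^d$ is fixed and $\xi_t$ is standard normal given $b_t$ and the past. Suppose that $V_t=\sum_{u<t}b_ub_u^\top\preceq I$ for all $t$. Then, with probability at least $1-\delta$, for all $t$,*
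$$\sum_{u<t}\|b_u\|^2\le2\|M_t\|^2+4\log(1/\delta).$$

*Proof.* For each $z\in\mathbb R^d$, the process $\exp(\mathrm i\,z^\top M_t+\frac12z^\top V_tz)$ is a martingale. Its modulus is at most $e^{\|z\|^2/2}$, which is integrable under $z\sim\mathcal N(0,I/2)$. By Fubini's theorem, its average over this law is also a martingale. Evaluating the Gaussian integral, the average equals
$$\det(I-V_t/2)^{-1/2}\exp\Big(-\tfrac12M_t^\top(2I-V_t)^{-1}M_t\Big)\ge\exp\Big(\tfrac14\operatorname{tr}V_t-\tfrac12\|M_t\|^2\Big).$$
It is real, positive, and initially at most $1$. Ville's inequality completes the proof. ∎

### A.2 Proof of Theorem 2

Define the $\mathcal G_t$-measurable quantities
$$R_t^2=\max_{s\in\{S_t,S_*\}}\big(\|m_{t,s}\|^2+\operatorname{tr}\Sigma_{t,s}\big),\qquad f_t=\|\Sigma_{t,S_t}\|_F,\qquad x_t=\frac{\|X_{t,S_t}\|^2}{R_t},\qquad y_t=\frac{f_t}{R_t}.$$
Since $f_t\le\min\{1,R_t^2\}$, we have $y_t\le\sqrt{f_t}\le1$. The rank bound gives $\operatorname{tr}\Sigma_{t,S_t}\le\sqrt rf_t$. Swapping $S_t$ and $S_*$ preserves both $R_t$ and the joint law of $(H_t,S_t,S_*)$. Therefore Lemma 1(b) gives
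$$\mathcal{BR}(n)\le10\,\mathbb E\sum_tx_t+20\sqrt r\;\mathbb E\sum_ty_t. \tag{7}$$

**Step 1.** We have $\|X_{t,S_t}\|^2\le|X_{t,S_t}^\top m_{t,S_t}|+|X_{t,S_t}^\top m_{t,*}|$. After division by $R_t$, the two terms have the same mean, by the same swap. Lemmas 1(a) and 2 then give
$$\mathbb E\sum_tx_t\le6\,\mathbb E\sum_t|e_{t,S_t}|\le C\sqrt{\ell L_0n}. \tag{8}$$

**Step 2.** Rounds with $f_t\le n^{-2}$ contribute at most $1$ to $\sum_ty_t$, and we discard them. Call a remaining round *shared* if $\operatorname{tr}(\Sigma_{t,S_t}\Sigma_{t,*})>f_t^2/2$, and *private* otherwise.

In a shared round, Lemma 1(a) with $\Gamma=\Sigma_{t,*}^{1/2}$ gives $\mathbb E[v_{t,*}\mid\mathcal G_t]\ge y_t^2/18$. By (4) and Cauchy–Schwarz,
$$\mathbb E\sum_{t\text{ shared}}y_t\le6\sqrt{rn\log(1+n)}. \tag{9}$$

**Step 3.** Split the private rounds into groups
$$\mathcal T_{s,j}=\{t\text{ private}:S_t=s,\ 2^{-j-1}<f_t\le2^{-j}\},\qquad 0\le j<J=\lceil2\log_2n\rceil.$$
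Whether $t$ belongs to a given group is determined by $\mathcal G_t$. Fix a group $\mathcal T=\mathcal T_{s,j}$ and let $t_0$ be its first round, if there is one. This is a stopping time, and we condition on $\mathcal G_{t_0}$. Set $\delta=1/(n^2L(J+1))$, $\phi=2^{-j}$, and
$$G=\Big(\frac{\phi}{\sqrt r}I+\Sigma_{t_0,s}+\Sigma_{t_0,*}\Big)^{-1/2},\qquad D_u=\Sigma_{u,s}-\Sigma_{u,*},\qquad z_u=\|GD_uA_u\|^2.$$
By (1), the covariances decrease over time, and
$$\sum_{u\ge t_0}G\big(K_{u,s}K_{u,s}^\top+K_{u,*}K_{u,*}^\top\big)G\preceq I. \tag{10}$$
For $u\ge t_0$ and $\Sigma\in\{\Sigma_{u,s},\Sigma_{u,*}\}$, we have $\Sigma^{1/2}G^2\Sigma^{1/2}\preceq I$. Hence $\|G\Sigma A_u\|\le1$ and $z_u\le4$. We now bound the sum of the $z_u$ from both sides.

*Lower bound on the sum.* Let $u\in\mathcal T$. Since $\Sigma_{u,s}\preceq\Sigma_{t_0,s}$ and round $t_0$ is private,
$$\operatorname{tr}(G^{-2}\Sigma_{u,s})\le\phi^2+\phi^2+\phi^2/2\le10f_u^2.$$
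Round $u$ is also private, so Cauchy–Schwarz gives
$$f_u^2/2\le\operatorname{tr}(D_u\Sigma_{u,s})\le\|GD_u\Sigma_{u,s}^{1/2}\|_F\,\|G^{-1}\Sigma_{u,s}^{1/2}\|_F\le\sqrt{10}\,f_u\,\|GD_u\Sigma_{u,s}^{1/2}\|_F.$$
By Lemma 1(a), $\mathbb E[z_u\mid\mathcal G_u]\ge y_u^2/360$. Because $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\sum_{u\in\mathcal T,\,u<t}\Big(\tfrac18\mathbb E[z_u\mid\mathcal G_u]-\tfrac14z_u\Big)$$
is a supermartingale. Thus, with probability at least $1-\delta$, for all $t\ge t_0$,
$$\sum_{u\in\mathcal T,\,u<t}y_u^2\le C\sum_{t_0\le u<t}z_u+C\ell. \tag{11}$$

*Upper bound on the sum.* By (1), in every round, whichever latent state is sampled,
$$X_{u+1,s}=X_{u,s}+\sqrt{1+v_{u,*}}\,(K_{u,s}-K_{u,*})\,\xi_u-K_{u,s}e_{u,s}.$$
For $u\ge t_0$, let $b_u=\frac12\sqrt{1+v_{u,*}}\,G(K_{u,s}-K_{u,*})$. Then $\sum_ub_ub_u^\top\preceq I$ by (10). So Lemma 3 applies to
$$M_t=\tfrac12GX_{t_0,s}+\sum_{t_0\le u<t}b_u\xi_u=\tfrac12GX_{t,s}+\tfrac12\sum_{t_0\le u<t}GK_{u,s}e_{u,s}.$$
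By (10), the matrix with columns $GK_{u,s}$ has operator norm at most $1$. Also $G^2\preceq(\sqrt r/\phi)I$. Hence
$$\|M_t\|^2\le\frac{\sqrt r}{2\phi}\|X_{t,s}\|^2+\frac12\sum_{u<t}e_{u,s}^2.$$
Next, the identity
$$D_uA_u=(1+v_{u,*})(K_{u,s}-K_{u,*})+(v_{u,s}-v_{u,*})K_{u,s}$$
and $\|GK_{u,s}\|\le1$ give $z_u\le16\|b_u\|^2+2(v_{u,s}-v_{u,*})^2$. If $t\in\mathcal T$, then $S_t=s$ and (6) applies to $s$. On the events of Lemmas 2 and 3, for all $t\in\mathcal T$,
$$\sum_{t_0\le u<t}z_u\le C\frac{\sqrt r}{\phi}\|X_{t,s}\|^2+C\ell\le C\sqrt r\,\frac{x_t}{y_t}+C\ell, \tag{12}$$
where the last step uses $\phi\ge f_t$.

*Combining the two bounds.* By (11), (12), and $y_t\le1$, every $t\in\mathcal T$ satisfies
$$y_t\sum_{u\in\mathcal T,\,u\le t}y_u^2\le C\big(\sqrt r\,x_t+\ell y_t\big).$$
Let $y(\mathcal T)$ and $x(\mathcal T)$ be the sums of $y_t$ and $x_t$ over the group, and let $w_t=\sum_{u\in\mathcal T,\,u\le t}y_u$. The left side is at least $y_tw_t^2/|\mathcal T|$, and $\sum_{t\in\mathcal T}y_tw_t^2\ge y(\mathcal T)^3/3$. Summing over $t\in\mathcal T$ gives $y(\mathcal T)^3\le C|\mathcal T|\big(\sqrt r\,x(\mathcal T)+\ell\,y(\mathcal T)\big)$. Therefore
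$$y(\mathcal T)\le Cr^{1/6}\big(|\mathcal T|\,x(\mathcal T)\big)^{1/3}+C\sqrt{\ell|\mathcal T|}.$$
This holds for all groups at once with probability at least $1-3n^{-2}$. The failure event contributes at most $3/n$ to $\mathbb E\sum_ty_t$.

Let $W=\sum_{s,j}\sqrt{|\mathcal T_{s,j}|}\le\sqrt J\sum_s\sqrt{N_s}$. By (3), $\mathbb EW\le C\sqrt{\ell L_0n}$. We apply Hölder's inequality over the groups and then to the expectation. With (8), this gives
$$\mathbb E\sum_{t\text{ private}}y_t\le Cr^{1/6}(\mathbb EW)^{2/3}\Big(\mathbb E\sum_tx_t\Big)^{1/3}+C\sqrt\ell\,\mathbb EW+3\le C\ell\,r^{1/6}\sqrt{L_0n}.$$
Substituting this bound, (8), and (9) into (7) proves the theorem. ∎

### A.3 Proof of Theorem 3(a)

The action set is determined by $H_t$, so the optimal reward in round $t$ has the same mean as $A_t^\top\theta_t$. Hence
$$\mathcal{BR}(n)=\mathbb E\sum_tA_t^\top(\theta_t-m_{t,S_t})+\mathbb E\sum_te_{t,S_t}.$$
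Write $\theta_t-m_{t,S_t}=\Sigma_{t,S_t}^{1/2}g_t$, where $g_t$ is standard normal on the range of $\Sigma_{t,S_t}$. Term $t$ of the first sum is at most $\|g_t\|\sqrt{v_{t,S_t}}$. By Cauchy–Schwarz and (4), that sum has mean at most $\sqrt{rn\cdot2Lr\log(1+n)}$. Lemma 2 bounds the second sum. ∎

## B Lower Bound Proofs

We use the block prior (2) and write $\rho=\sqrt{r\lambda}$. Then $\mathbb E\|\theta_*\|^2=\rho^2$, and $\mathbb E\|\theta_*\|\ge\rho/\sqrt3$ by (5).

Fix an agent. Let $\mathbb P_s$ be the law of its history given $S_*=s$. Let $\mathbb P_\circ$ be the law when the same agent faces $\theta_*=0$. Define $U_s=\sum_{t\le n}\|\Pi_sA_t\|^2$, so that $\sum_sU_s\le n$.

### B.1 Useful Lemmas

**Lemma 4.** *For any agent, $m_{t,s}$ lies in block $s$, and*
$$\|m_{t,s}\|\le\lambda\Big\|\sum_{u<t}\Pi_sA_uY_u\Big\|,\qquad\operatorname{tr}\Sigma_{t,s}\ge r\lambda-\lambda^2\sum_{u<t}\|\Pi_sA_u\|^2.$$
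*Given the history and $A_t$, the KL divergence of the law of $Y_t$ under $\mathbb P_\circ$ from its law under $\mathbb P_s$ is at most*
$$\tfrac12(A_t^\top m_{t,s})^2+\tfrac14\lambda^2\|\Pi_sA_t\|^2. \tag{13}$$

*Proof.* We have $m_{t,s}=\Sigma_{t,s}\sum_{u<t}A_uY_u$ and $\Sigma_{t,s}\preceq\lambda\Pi_s$. By (1), round $u$ lowers the trace by at most $\|\Sigma_{u,s}A_u\|^2$. This proves the first three claims. For the last, use $v_{t,s}\le\lambda\|\Pi_sA_t\|^2$ and
$$\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(\mu,1+v)\big)=\frac12\Big(\log(1+v)-\frac{v}{1+v}+\frac{\mu^2}{1+v}\Big)\le\frac{v^2}4+\frac{\mu^2}2.\qquad∎$$

The next lemma is the known bound for a single Gaussian. We prove it in the form that we need.

**Lemma 5.** *With one block and $\lambda=\min\{1/r,\ r/(12n)\}$, every agent has $\mathcal{BR}(n)\ge\min\{n,r\sqrt n\}/12$.*

*Proof.* By Lemma 4, $\mathbb E\|m_{t,1}\|^2=r\lambda-\mathbb E\operatorname{tr}\Sigma_{t,1}\le\lambda^2n\le\rho^2/12$. So the expected reward of a round is at most $\rho/\sqrt{12}$, while the optimal one is at least $2\rho/\sqrt{12}$. ∎

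### B.2 Proof of Theorem 1

Lemma 5 gives the term $r\sqrt n$. It also gives the whole theorem when $L<96$ or $n<4$. So assume that $L\ge96$ and $n\ge4$, and set
$$N=\lceil24n/L\rceil\le n/2,\qquad\lambda=\min\{1/r,\ r^{1/3}/(100N)\},\qquad\tau=N\lambda.$$
The action of MixTS is almost surely a unit vector in block $S_t$. Hence $U_s=N_s$, the number of plays of block $s$.

**Step 1.** We bound the predicted reward in one of the first $N$ plays of block $s$. Condition on $H_t$ and $S_t=s$, and write $m=m_{t,s}$.

By Lemma 4, $\mu=\mathbb E\|\theta_t\|^2\ge r\lambda-\lambda^2N\ge r\lambda/2$. Also $\operatorname{Var}\|\theta_t\|^2\le4\lambda\mu$. By Chebyshev's inequality, $\|\theta_t\|^2<r\lambda/4$ has probability at most $16\lambda/\mu\le32/r$. On that event, we use $|A_t^\top m|\le\|m\|$. Since $\mathbb E(\theta_t^\top m)^2\le\|m\|^4+\lambda\|m\|^2$,
$$\mathbb E\big[(A_t^\top m)^2\mid H_t,S_t=s\big]\le\frac{4\|m\|^4}{r\lambda}+\frac{36\|m\|^2}{r}. \tag{14}$$
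This bound involves only the sampling step of MixTS, so it also holds under $\mathbb P_\circ$.

**Step 2.** We show that the first $N$ plays reveal little. Let $B_k$ be the sum of $A_uY_u$ over the first $k$ plays of block $s$, or over all its plays if there are fewer. Under $\mathbb P_\circ$, the rewards are standard normal. For a vector $B$, a unit vector $a$, and a standard normal $Y$,
$$\mathbb E\|B+aY\|^2=\|B\|^2+1,\qquad\mathbb E\|B+aY\|^4\le\|B\|^4+6\|B\|^2+3.$$
By induction, $\mathbb E_\circ\|B_k\|^2\le k$ and $\mathbb E_\circ\|B_k\|^4\le3k^2$. By Lemma 4, the posterior mean before play $k+1$ has norm at most $\lambda\|B_k\|$.

Let $\mathbb P_s'$ generate rewards as $\mathbb P_s$ does until block $s$ has been played $N$ times, and as pure noise afterwards. Plays of other blocks give pure noise under both laws. So the event $\{N_s>N\}$ has the same probability under $\mathbb P_s$ and $\mathbb P_s'$. By the chain rule, (13), and (14),
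$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_s')\le\sum_{k=0}^{N-1}\Big(\frac{6\lambda^3k^2}{r}+\frac{18\lambda^2k}{r}+\frac{\lambda^2}4\Big)\le\frac{2\tau^3}r+\frac{9\tau^2}r+\frac{\tau\lambda}4\le\frac1{288}.$$
The last step uses $\tau\le r^{1/3}/100$ and $\lambda\le1/r$.

**Step 3.** By Pinsker's and Markov's inequalities,
$$\mathbb P(N_{S_*}>N)\le\frac1L\sum_s\mathbb P_\circ(N_s>N)+\frac1{24}\le\frac n{LN}+\frac1{24}\le\frac1{12}.$$
Each play of a wrong block has regret $\|\theta_*\|$, and no round has negative regret. By Cauchy–Schwarz,
$$\mathcal{BR}(n)\ge\frac n2\,\mathbb E\big[\|\theta_*\|\,\mathbb 1\{N_{S_*}\le N\}\big]\ge\frac n2\Big(\frac\rho{\sqrt3}-\frac\rho{\sqrt{12}}\Big)=\frac{n\rho}{2\sqrt{12}}.$$
Since $N\le25\max\{1,n/L\}$, we have $\rho\ge\min\{1,r^{2/3}\sqrt{L/n}\}/50$. Therefore
$$\mathcal{BR}(n)\ge\tfrac1{350}\min\{n,\ r^{2/3}\sqrt{Ln}\}. \tag{15}$$
Choosing the harder of this prior and the prior of Lemma 5 proves the theorem. ∎

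### B.3 Proof of Theorem 3(b)

Let $\lambda=\min\{1/r,\ Lr/(16n)\}$ and
$$\mathcal A_t=\{a\in\mathbb B:\ a^\top m_{t,s}=0\text{ for all }s\}.$$
Every available action has posterior mean reward $0$. So every agent has expected reward $0$, and it remains to bound the optimal reward from below.

By (13), $\mathrm{KL}(\mathbb P_\circ\|\mathbb P_s)\le\lambda^2\,\mathbb E_\circ U_s/4$. Markov's, Pinsker's, and Jensen's inequalities give
$$\mathbb P\Big(U_{S_*}>\frac r{4\lambda}\Big)\le\frac{4\lambda n}{Lr}+\sqrt{\frac{\lambda^2n}{8L}}\le\frac14+\frac1{\sqrt{128}}\le\frac12.$$
By Lemma 4, for each $t$, we have $\operatorname{tr}\Sigma_{t,*}\ge3r\lambda/4$ with probability at least $1/2$. This event is determined by the history and $S_*$.

The vectors $m_{t,s}$ lie in orthogonal blocks. So the optimal reward is the norm of the part of $\theta_*$ that is orthogonal to $m_{t,*}$. Given the history and $S_*$, this part is Gaussian with total variance at least $\operatorname{tr}\Sigma_{t,*}-\lambda$. On the above event, that is at least $r\lambda/4$, because $r\ge2$. By (5),
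$$\mathcal{BR}(n)\ge n\cdot\frac12\cdot\frac{\rho}{2\sqrt3}\ge\frac1{28}\min\{n,\ r\sqrt{Ln}\}.\qquad∎$$

### B.4 Proof of Proposition 1

(a) Let $\lambda=\min\{1/r,\ L/(144n)\}$. The law $\mathbb P_s$ is a mixture over $\theta_*$, so convexity of the KL divergence gives $\mathrm{KL}(\mathbb P_\circ\|\mathbb P_s)\le\lambda\,\mathbb E_\circ U_s/2$. By Pinsker's and Jensen's inequalities,
$$\frac{\mathbb EU_{S_*}}n\le\frac1L+\sqrt{\frac{\lambda n}{4L}}\le\frac1{12}.$$
By Cauchy–Schwarz, the expected total reward is at most $\rho\sqrt{n\,\mathbb EU_{S_*}}\le n\rho/\sqrt{12}$. Hence the regret is at least $n\rho/\sqrt{12}$, which is the claim.

(b) Use the prior of Section B.2. The bound for MixTS is (15). Since $n\ge Lr^{4/3}$, the width $\lambda$ is within constant factors of $Lr^{1/3}/n$.

Let $k=\lceil2\log n\rceil$. If $r<k$, then any agent has regret at most $2n\rho\le C\ell\,r^{1/3}\sqrt{Ln}$, and we are done.

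Otherwise, the agent fixes $k$ orthonormal vectors in each block and plays each of them $q=\lceil8\log(2Lkn)/\lambda\rceil$ times. It selects the block that contains the largest absolute sample mean. It then runs TS from scratch with the Gaussian prior of that block. If the horizon ends earlier, it stops.

A sample mean in a wrong block exceeds $\sqrt\lambda/2$ in absolute value with probability at most $2e^{-q\lambda/8}\le1/(Lkn)$. The sample means in the true block are independent centered Gaussians with variance at least $\lambda$. They are all at most $\sqrt\lambda/2$ in absolute value with probability at most $0.4^k\le1/n$. So the selection fails with probability at most $2/n$. By Cauchy–Schwarz, failure contributes at most $2n\rho\sqrt{2/n}\le C\sqrt n$ to the regret.

The search costs at most $2\rho Lkq\le C\ell^2L\sqrt{r/\lambda}\le C\ell^2r^{1/3}\sqrt{Ln}$. After a correct selection, the agent coincides with TS that is told $S_*$. Regret is nonnegative in every round, so Theorem 2 with one component bounds this last contribution by $C\ell\,r\sqrt n$. ∎
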